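\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\bLo}{\mathcal{L}^{0/1}_P}
\newcommand{\BLo}{\mathcal{L}^{B}_P}
\newcommand{\bh}{h^B_P}
\newcommand{\indct}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{On the (In-)Consistency of Adaptive Robust Data Augmentation:\\
An Exact Criterion and Optimal Rates for Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

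\begin{document}
\maketitle

\begin{abstract}
Adaptive robust data augmentation replaces each of $n$ training points by $m$ random points from a ball around it, whose radius is $c$ times the distance to the closest point of the other class. Chowdhury and Urner introduced this method to encourage robustness without harming accuracy. They gave a guarantee for $1$-nearest neighbor classification when $c\le 1/2$, the labels are deterministic and the margin rate vanishes. We remove all three restrictions. The $K$-nearest neighbor rule on the augmented data is consistent for every distribution on $\reals^d\times\{0,1\}$ if and only if $c<1$, $K/(mn)\to0$ and $K/m\to\infty$. For deterministic labels, the first two conditions are necessary and sufficient. We also show that the augmented rule attains the minimax rates under H\"older smoothness and Tsybakov noise, and we improve the original sample size bound to one of optimal order for every $c<1$.
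\end{abstract}

\section{Introduction}

Accurate classifiers can often be made to err by very small changes to their input \citep{Szegedy14}. A common remedy is to train on perturbed versions of the data. If all perturbations have the same radius, however, the classes get mixed wherever they are close, and accuracy is lost no matter how large the sample is.

\citet{CU21} therefore let the radius depend on the data. Each point is perturbed within $c$ times its distance to the nearest oppositely labeled point. Their main theorem concerns distributions on $[0,1]^d\times\{0,1\}$ with deterministic labels. It states that, for $c=1/2$, the $1$-nearest neighbor rule on the augmented data has error at most $\epsilon$ with probability $1-\delta$ once
\begin{equation}\label{eq:old}
n\ \ge\ \frac{(3\sqrt d/r)^d}{\e\,\epsilon\,\delta}.
\end{equation}
Here $r$ is a scale at which the \emph{margin rate}, the mass within distance $r$ of the Bayes decision boundary, is at most $\epsilon$. They conjecture that augmentation with $c\le1/2$ preserves the consistency of learners in general. The theorem does not cover label noise, margin rates that stay bounded away from zero, or the value $c=2/3$ used in their experiments.

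This paper determines exactly when the augmentation preserves the consistency of nearest neighbor classification. \emph{No assumption on the distribution is needed, and the critical expansion parameter is $1$ rather than $1/2$.} Thus balls of opposite labels may overlap substantially without doing harm. For $c\ge1$, consistency fails on a two-point distribution, whatever the number of neighbors.

Nor does the augmentation slow down learning by more than a constant factor in the standard minimax settings. In the setting of \eqref{eq:old} we obtain the sample size $O((r^{-d}+\ln(1/\delta))/\epsilon)$, which no learner can improve. With label noise we prove an exponential bound on the pointwise error, and it yields the minimax rates of \citet{AT07} without logarithmic losses.

The main difficulty is that the positions of the augmented points depend on the labels. Given these positions, the labels are neither independent nor distributed according to the regression function, so the classical argument of \citet{Stone77} does not apply. We show that the distortion is nevertheless unable to reverse a local majority. Related work is discussed in Appendix Section~\ref{s:related}, and the proofs are in Appendix Sections~\ref{s:setup}--\ref{s:proofs}.

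\section{Formal Setup}

Let $P$ be a distribution over $\X\times\{0,1\}$, where $\X\subseteq\reals^d$. We write $P_\X$ for its marginal and $\mu_P(x)=\Pr[y=1\mid x]$ for its regression function. The labels are \emph{deterministic} if $\mu_P$ takes values in $\{0,1\}$. The binary loss of a classifier $h$ is $\bLo(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. Its minimum $\BLo$ is attained by a Bayes classifier $\bh$. The open Euclidean ball is denoted by $\B_r(x)$, and the \emph{margin rate} is
\[
\Phi_P(r)=P_\X\big(\{x:\ \bh \text{ is not constant on }\B_r(x)\cap\X\}\big).
\]
\citet{CU21} use the Bayes classifier that is extended off the support by nearest neighbor labeling. Our upper bound holds for any choice. Where no margin rate is involved, we take $\bh=\indct{\mu_P\ge1/2}$. We let $M_P(t)$ be the largest number of points in the support of $P_\X$ with pairwise distances at least $t$.

For a sample $S=((x_1,y_1),\dots,(x_n,y_n))$, put $\rho_i=\min\{\|x_i-x_j\|:y_j\ne y_i\}$. If all labels agree we put $\rho_i=1$; the predictors below are then constant whichever value is used.

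\begin{definition}[Adaptive robust augmentation, \citealp{CU21}]
Let $c>0$ and $m\in\mathbb N$. The \emph{$m$-sample-$c$-adaptive robust augmentation} of $S$ consists of the labeled points
\[
(z_i^l,y_i),\qquad z_i^l=x_i+c\rho_iu_i^l\qquad(1\le i\le n,\ 1\le l\le m),
\]
where the $u_i^l$ are independent and uniform in $\B_1(0)$. The \emph{$c$-adaptive robust expansion} consists of the whole balls $x_i+c\rho_i\B_1(0)$, labeled $y_i$.
\end{definition}

We call $z_i^l$ a \emph{copy} with \emph{parent} $i$. For $1\le K\le mn$, the predictor $h_n$ labels $x$ by majority vote among the $K$ copies nearest to $x$. Distance ties are broken by independent uniform keys in $[0,1]$, one for each copy. Tied votes are resolved arbitrarily. Throughout, we write
\[
k=K/m
\]
for the effective number of neighbors, which need not be an integer. Both $m$ and $K$ may depend on $n$, whereas $c$ is fixed. Probabilities refer to the i.i.d.\ sample, the augmentation and the keys. We call $h_n$ \emph{consistent} for $P$ if $\bLo(h_n)\to\BLo$ in probability or, equivalently, in expectation.

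\section{Deterministic Labels and the Margin Rate}\label{s:det}

\subsection{Choosing a sample size}

We begin in the setting of \eqref{eq:old}.

\begin{theorem}\label{thm:det}
Let $P$ have deterministic labels, and let $0<c<1$, $m\ge1$ and $K=1$. For $r>0$ and $0<t\le\frac{1-c}{1+c}r$, put
\begin{equation}\label{eq:q}
q=\min\Big\{1,\ \frac1c\Big(\min\{\tfrac12,1-c\}-\frac{t}{r+t}\Big)\Big\},\qquad p=1-(1-q^d)^m .
\end{equation}
Then $q\ge(1-c)/2$. If $\epsilon,\delta\in(0,1)$ and
\[
n\ \ge\ \frac{2\,\big(M_P(t)+\ln(1/\delta)\big)}{p\,\epsilon},
\]
then $\bLo(h_n)\le\Phi_P(r)+\epsilon$ with probability at least $1-\delta$. For the rule that predicts the label of the nearest ball of the expansion, the same holds with $p=1$.
\end{theorem}

On $[0,1]^d$, with $d$ and $c$ fixed and $r\le1$, this gives the sample size $O((r^{-d}+\ln(1/\delta))/\epsilon)$, uniformly in $m$. The factor $1/\delta$ in \eqref{eq:old} has become an additive logarithm.

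The dependence on the dimension improves as well. Let $c=1/2$. The choice $t=r/3$ gives $p\ge2^{-d}$, and comparing volumes gives
\[
\frac{M_P(r/3)}{p}\le\frac{\big(12(1+r/3)/r\big)^d}{\mathrm{vol}\,\B_1(0)}=O\big(\sqrt d\,(2.96\sqrt d/r)^d\big)\qquad\text{for }r\le1/20 .
\]
The choice $t=r/(2d+1)$ gives $p\ge1/\e$. For a support with $M_P(t)=O(t^{-d'})$, the bound is then polynomial in the ambient dimension $d$.

The order of the sample size is best possible.

\begin{observation}\label{obs:lower}
Let $r\le1/4$, $\epsilon\le1/8$ and $\delta\le1/100$. Suppose a learner has error at most $\epsilon$ with probability $1-\delta$ for every $P$ on $[0,1]^d\times\{0,1\}$ with deterministic labels and $\Phi_P(r)=0$. Then it uses $\Omega(((2r)^{-d}+\ln(1/\delta))/\epsilon)$ examples.
\end{observation}

\subsection{Towards arbitrary distributions}\label{ss:towards}

Theorem~\ref{thm:det} yields consistency only when $\Phi_P(r)\to0$, and this can fail even without noise. Label the uniform distribution on $[0,1]$ by a Borel set that, like its complement, has positive measure in every interval. Then $\Phi_P\equiv1$ for every Bayes classifier.

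Noise raises a different issue. Suppose that $\mu_P\equiv\mu>1/2$. Points of the majority label tend to have larger radii, so they are more likely to be moved out of any given neighborhood. To see why this need not reverse the vote, fix the sample locations. The probability that a given point has label $1$, and that its first disagreeing neighbor is its $j$-th nearest one, is $\mu^j(1-\mu)$. For label $0$ it is $(1-\mu)^j\mu$. The two labels are tied at $j=1$, and the majority label wins at every $j\ge2$. The proofs have to show that the tied case cannot dominate the vote, that the dependent votes concentrate, and that irregularities of $\mu_P$ have little influence.

\section{Removing the Distributional Assumptions}\label{s:general}

\subsection{An exact criterion for consistency}

The following is our main result.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $c>0$, and let $m=m_n$ and $K=K_n\le mn$ be any sequences of positive integers.
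\begin{enumerate}
\item[(a)] $h_n$ is consistent for all distributions over $\reals^d\times\{0,1\}$ with deterministic labels if and only if $c<1$ and $K/(mn)\to0$.
\item[(b)] $h_n$ is consistent for all distributions over $\reals^d\times\{0,1\}$ if and only if $c<1$, $K/(mn)\to0$ and $K/m\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) includes the $1$-nearest neighbor rule with any number of copies. In part (b), the conditions on $k=K/m$ are those that govern the $k$-nearest neighbor rule without augmentation. The marginal may be unbounded, singular or atomic.

\subsection{Rates under label noise}

\begin{theorem}\label{thm:point}
For every $d$ and $0<c<1$ there are constants $\alpha,C>0$ such that the following holds for all $P,n,m,K$. Let $\gamma=|\mu_P(x)-1/2|>0$, and suppose that $r>0$ satisfies
\[
|\mu_P(x')-\mu_P(x)|\le\alpha\gamma\ \text{ for $P_\X$-almost all }x'\in\B_{3r}(x),
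\qquad
P_\X(\B_{(1-c)r/2}(x))\ge Ck/n .
\]
Then $\Pr[h_n(x)\ne\bh(x)]\le C\exp(-k\gamma^2/C)$.
\end{theorem}

The exponent has the same order as that of a vote among $k$ independent labels. This leads to optimal rates.

\begin{corollary}\label{cor:rates}
Let $0<c<1$, $0<\beta\le1$, $\nu>0$ and $L\ge1$. Let $P$ be a distribution over $[0,1]^d\times\{0,1\}$ such that, for all $x,x'$ and all $u>0$,
\[
|\mu_P(x)-\mu_P(x')|\le L\|x-x'\|^\beta,\qquad P_\X(0<|\mu_P-\tfrac12|\le u)\le Lu^\nu .
\]
Consider either of the following cases.
\begin{enumerate}
\item[(a)] $P_\X(\B_u(x))\ge u^d/L$ for all $u\le1$ and all $x$ in the support, and $\gamma_n=n^{-\beta/(2\beta+d)}$.
\item[(b)] $P_\X$ is arbitrary, $\beta<d$, and $\gamma_n=n^{-\beta/((2+\nu)\beta+d)}$.
\end{enumerate}
With $K=m\lceil\gamma_n^{-2}\rceil$ we have $\Ex\,\bLo(h_n)-\BLo=O(\gamma_n^{1+\nu})$, uniformly in $P$ and $m$.
\end{corollary}

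\citet[Theorems 3.5 and 4.1]{AT07} prove minimax lower bounds of order $\gamma_n^{1+\nu}$ under these smoothness and noise conditions. The first bound, for $\nu\beta\le d$ and densities bounded above and below on a regular support, matches (a). The second, for densities that are only bounded above, matches (b).

\subsection{Arbitrary learners}

Theorem~\ref{thm:main} confirms the conjecture of \citet{CU21} for nearest neighbor rules, on twice the conjectured range of $c$. Some restriction on the learner is unavoidable, for a simple reason.

\begin{observation}\label{obs:conj}
There is a universally consistent learner that becomes inconsistent when it is trained on the $m$-sample-$c$-adaptive robust augmentation, for every $c>0$ and every $m$.
\end{observation}

\begin{thebibliography}{99}\small

\bibitem[Ahmad et~al.(2025)]{Ahmad25}
T.~Ahmad, M.~M. Kalan, F.~Portier, and G.~Stupfler. Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. arXiv:2510.20472, 2025.

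\bibitem[Audibert and Tsybakov(2007)]{AT07}
J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2):608--633, 2007.

\bibitem[Beck et~al.(2012)]{BIL12}
C.~Beck, R.~Impagliazzo, and S.~Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. In \emph{FOCS}, 2012.

\bibitem[Bhattacharjee and Chaudhuri(2020)]{BC20}
R.~Bhattacharjee and K.~Chaudhuri. When are non-parametric methods robust? In \emph{ICML}, 2020.

\bibitem[Bhattacharjee and Chaudhuri(2021)]{BC21}
R.~Bhattacharjee and K.~Chaudhuri. Consistent non-parametric methods for maximizing robustness. In \emph{NeurIPS}, 2021.

\bibitem[Blumer et~al.(1989)]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[Chaudhuri and Dasgupta(2014)]{CD14}
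K.~Chaudhuri and S.~Dasgupta. Rates of convergence for nearest neighbor classification. In \emph{NIPS}, 2014.

\bibitem[Chowdhury and Urner(2021)]{CU21}
S.~Chowdhury and R.~Urner. On the (un-)avoidability of adversarial examples. arXiv:2106.13326, 2021.

\bibitem[Chowdhury and Urner(2022)]{CU22}
S.~Chowdhury and R.~Urner. Robustness should not be at odds with accuracy. In \emph{FORC}, 2022.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Ehrenfeucht et~al.(1989)]{EHKV89}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3):247--261, 1989.

\bibitem[Gavinsky et~al.(2015)]{GLSS15}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47(1):99--108, 2015.

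\bibitem[Gottlieb et~al.(2023)]{GSW23}
L.-A. Gottlieb, T.~Sharabi, and R.~Weiss. Weighted distance nearest neighbor condensing. arXiv:2310.15951, 2023.

\bibitem[Koteck\'y and Preiss(1986)]{KP86}
R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Communications in Mathematical Physics}, 103:491--498, 1986.

\bibitem[Kulkarni and Posner(1995)]{KP95}
S.~R. Kulkarni and S.~E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Transactions on Information Theory}, 41:1028--1039, 1995.

\bibitem[Maurer(2022)]{Maurer22}
A.~Maurer. Concentration of the missing mass in metric spaces. Preprint, 2022.

\bibitem[Sakho et~al.(2024)]{Sakho24}
A.~Sakho, E.~Malherbe, and E.~Scornet. Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819, 2024.

\bibitem[Stone(1977)]{Stone77}
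C.~J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5(4):595--620, 1977.

\bibitem[Szegedy et~al.(2014)]{Szegedy14}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\bibitem[Yang et~al.(2020)]{YRWC20}
Y.-Y. Yang, C.~Rashtchian, Y.~Wang, and K.~Chaudhuri. Robustness for non-parametric classification: A generic attack and defense. In \emph{AISTATS}, 2020.

\end{thebibliography}

\appendix

\section{Related Work}\label{s:related}

The augmentation and the margin rate are due to \citet{CU21}; see also the later version \citep{CU22}. We know of no earlier consistency guarantee for this augmentation under label noise or for $c>1/2$. The proof of \eqref{eq:old} is written for the expansion by whole balls, where it bounds two sources of error by $\epsilon$ each, and is said to carry over to sampled copies. Since the copies need not include a point near the center of the ball, that step requires an additional argument. Lemma~\ref{lem:shield} supplies one by refining their use of the triangle inequality.

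For a fixed robustness radius, \citet{YRWC20} and \citet{BC20} study non-parametric rules after pruning the sample. \citet{BC21} define locally adaptive robustness regions and show that $k$-nearest neighbors on the original sample is consistent with respect to them if $k/\log n\to\infty$ and $k/n\to0$. Their analysis requires weights that do not depend on the labels. \citet{GSW23} use the distance to the nearest oppositely labeled point as a weight in a condensed rule. They prove consistency for atomless marginals and deterministic, countably piecewise continuous labels. Another label-dependent augmentation, SMOTE, interpolates between neighbors of the same class and is analyzed by \citet{Sakho24} and \citet{Ahmad25}.

Without augmentation, universal consistency is due to \citet{Stone77}, and bounds of the type of Theorem~\ref{thm:point} appear in \citet{CD14}. We adapt Stone's cone and exchangeability arguments \citep[see also][]{DGL96}. Counting well-separated sample points by a covering or packing number is standard \citep{KP95}, and the uncovered mass in the proof of Theorem~\ref{thm:det} is a metric missing mass as studied by \citet{Maurer22}. Corollary~\ref{cor:rates} uses the peeling argument of \citet{AT07}.

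Concentration for families of functions that share few variables, and for sums of shallow decision trees, was proved by \citet{GLSS15} and \citet{BIL12}. We need a version with no loss in the maximal depth and prove it in Lemma~\ref{lem:trees}. Its self-bounding argument is in the spirit of cluster expansion criteria such as that of \citet{KP86}.

\section{Further Setup}\label{s:setup}

\subsection{Constants and elementary facts}

Unless stated otherwise, $0<c<1$. We put
\[
\zeta=\frac{1-c}{2},\qquad \kappa=(\zeta/2)^d,\qquad \alpha=2^{-14}\kappa^2,\qquad t_r=\frac{1-c}{1+c}\,r\in[\zeta r,r].
\]
Two balls of radii $a,b$ whose centers are at distance $D<a+b$ both contain the ball spanned by their common segment of the line through the centers. Its radius is
\begin{equation}\label{eq:lens}
\min\{a,\ b,\ (a+b-D)/2\}.
\end{equation}
We use Chernoff's bounds for a sum $Z$ of independent $[0,1]$-valued variables and $0<u\le v$:
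\begin{equation}\label{eq:chernoff}
\Pr[Z\ge v+u]\le \e^{-u^2/(3v)}\ \text{ if }\Ex Z\le v,\qquad
\Pr[Z\le v-u]\le \e^{-u^2/(2v)}\ \text{ if }\Ex Z\ge v .
\end{equation}
Recall also that $\bLo(h)-\BLo=\int|2\mu_P-1|\,\indct{h\ne\bh}\,dP_\X$.

\subsection{Cones and neighbor lists}

Partition $\reals^d\setminus\{0\}$ into $\Gamma=\Gamma(d,c)$ cones such that any two unit vectors in one cone are within distance $\zeta$. If $v,v'$ lie in one cone and $\|v'\|\le\|v\|$, the triangle inequality through the point $\|v'\|v/\|v\|$ gives
\begin{equation}\label{eq:cone}
\|v-v'\|\le\|v\|-(1-\zeta)\|v'\|<\|v\| .
\end{equation}

Given $x_1,\dots,x_n$, the \emph{list} of $i$ is the ordering $i(0)=i,i(1),\dots,i(n-1)$ of all indices by distance from $x_i$. Ties are broken by the cyclic order of the indices, starting at $i$. Deleting a point does not change the relative order in the other lists. Put $d_{ij}=\|x_i-x_{i(j)}\|$. If both labels occur, let $J_i$ be the least $j$ with $y_{i(j)}\ne y_i$, so that $\rho_i=d_{iJ_i}$. Otherwise put $J_i=\infty$.

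\begin{lemma}\label{lem:count}
For any point $x$ and any $j$, at most $\Gamma j$ indices $i$ satisfy $0<\|x_i-x\|\le d_{ij}$. For any index $l$, at most $2\Gamma(j+1)$ indices $i$ satisfy $l\in\{i(0),\dots,i(j)\}$.
\end{lemma}

\begin{proof}
Suppose that a cone with apex $x$ contains $j+1$ points of the first kind, and let $x_i$ be a farthest one. By \eqref{eq:cone}, the other $j$ are strictly closer to $x_i$ than $x$ is. This contradicts $\|x_i-x\|\le d_{ij}$. For the second claim, take $x=x_l$ to get at most $\Gamma j$ indices with $x_i\ne x_l$. Among the indices with $x_i=x_l$, only $l$ and its $j$ cyclic predecessors in that set can qualify.
\end{proof}

\section{Augmentation and Neighborhoods}\label{s:tools}

This section bounds three kinds of wrong votes: those with distant parents, those from a small exceptional set of parents, and those caused by ordinary label noise.

\subsection{Distant parents}

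\begin{definition}[Shielding]
Let $0<t\le t_r$. The copy $z_i^l$ \emph{shields} $x$ at scales $(r,t)$ if
\[
\|x_i-x\|<t\qquad\text{and}\qquad\|x_i+c(r+t)u_i^l-x\|<(1-c)r-ct .
\]
\end{definition}

The condition involves only $x_i$ and $u_i^l$, and not $\rho_i$. Shielding is therefore independent across parents.

\begin{lemma}\label{lem:shield}
Let $q$ be as in \eqref{eq:q}.
\begin{enumerate}
\item[(a)] We have $q\ge\zeta$. Given $x_i\in\B_t(x)$, each copy of $i$ shields $x$ with probability at least $q^d$.
\item[(b)] Suppose $z_i^l$ shields $x$, $y_j\ne y_i$ and $\|x_j-x\|\ge r$. Then $\|z_i^l-x\|<\|x_j-x\|-c\rho_j$. In particular, $z_i^l$ is closer to $x$ than every copy of $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda=r+t$, $\tau=t/\Lambda\le\zeta$ and $v=x-x_i$. Note that $(1-c)r-ct=(1-c)\Lambda-t\ge t$.

(a) Since $\tau\le\zeta$, we have $q\ge\min\{1/2,\zeta/c\}\ge\zeta$. The vector $cu_i^l$ is uniform in $\B_c(0)$, and shielding requires it to lie in $\B_{1-c-\tau}(v/\Lambda)$. The centers of these balls are less than $\tau$ apart. By \eqref{eq:lens}, their intersection contains a ball of radius $\min\{c,1-c-\tau,1/2-\tau\}=cq$.

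(b) Put $D=\|x_i-x_j\|$. Then $\rho_i,\rho_j\le D$ and $D\le\|x_j-x\|+t$, so
\[
\|x_j-x\|-c\rho_j\ \ge\ \max\{(1-c)r-ct,\ (1-c)D-t\}\ \ge\ (1-c)\max\{\Lambda,\rho_i\}-t .
\]
With $a=\rho_i/\Lambda$, we have $z_i^l-x=a(c\Lambda u_i^l-v)+(a-1)v$. Hence
\[
\|z_i^l-x\|<a\big((1-c)\Lambda-t\big)+|a-1|\,t .
\]
The right side is at most $(1-c)\Lambda-t$ if $a\le1$, and it equals $(1-c)\rho_i-t$ if $a>1$.
\end{proof}

Let $\Sh(x,y,r)$ be the event that at least $K$ copies with label $y$ shield $x$ at scales $(r,t_r)$.

\begin{lemma}\label{lem:local}
If $\sigma:=n\zeta^dP(\B_{t_r}(x)\times\{y\})\ge2k$, then $\Sh(x,y,r)$ fails with probability at most $\e^{-\sigma/8}$. On $\Sh(x,y,r)$, every copy with label $1-y$ among the $K$ nearest to $x$ has a parent $i$ with $x_i\in\B_r(x)$. If also $k\ge2$, then $x_{i(j)}\in\B_{3r}(x)$ for all $j\le\max\{J_i,2\}$.
\end{lemma}

\begin{proof}
The number of shielding copies with label $y$, divided by $m$, is a sum of $n$ independent $[0,1]$-valued variables, and its mean is at least $\sigma$. The first claim follows from \eqref{eq:chernoff}, and the second from Lemma~\ref{lem:shield}(b). If $k\ge2$, the shielding copies have at least two parents. These have label $y$ and are within distance less than $2r$ of $x_i$. Thus $d_{ij}<2r$ for $j\le\max\{J_i,2\}$.
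\end{proof}

\subsection{Exceptional parents}

The next lemma is a counterpart of Stone's lemma for augmented data. It counts only the votes cast at points of the opposite label, which is all that we need.

\begin{lemma}\label{lem:stone}
Fix $n+1$ labeled points. For $i\ne j$, delete point $i$, augment the remaining points, and let $V_{ij}$ be the expected number of copies of $j$ among the $K$ nearest to $x_i$. Then, for every $j$,
\[
\sum_{i:\,y_i\ne y_j}V_{ij}\le C_0K,\qquad C_0=1+2\Gamma\zeta^{-d}.
\]
\end{lemma}

\begin{proof}
Translate so that $x_j=0$. Suppose first that exactly $N\ge1$ points of the opposite label lie at $0$, and that $i$ is one of them. If $N\ge2$, then after deleting $i$, the point $j$ and the other $N-1$ points all have radius $0$. By the symmetry of the keys, $V_{ij}\le K/N$. This bound is trivial for $N=1$. These indices therefore contribute at most $K$ in total.

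Now sort the oppositely labeled points in one cone by norm. Let $x_i$ have $N$ predecessors, and let $x'$ be one of them. After deleting $i$, the balls around $x'$ and around $x_j$ both have radius at most $c\|x'\|$. Every copy of $j$ is thus at distance at least $\|x_i\|-c\|x'\|$ from $x_i$. By \eqref{eq:cone}, a copy of $x'$ whose vector $u$ has norm at most $\zeta$ is at distance at most
\[
\|x_i\|-(1-\zeta-c\zeta)\|x'\|<\|x_i\|-c\|x'\|
\]
from $x_i$, because $1-2\zeta=c$. Hence $V_{ij}\le\min\{m,K\}\Pr[\Bin(Nm,\zeta^d)<K]$. Let $T$ be the time of the $K$-th success in independent trials with success probability $\zeta^d$. Then
\[
\sum_{N\ge0}\Pr[\Bin(Nm,\zeta^d)<K]=\Ex\lceil T/m\rceil\le1+\frac{K}{m\zeta^d}.
\]
So each cone contributes at most $K+K\zeta^{-d}\le2K\zeta^{-d}$.
\end{proof}

\subsection{Sums of decision trees}

The radius $\rho_i$ is found by reading the labels in the list of $i$ until they change. This procedure is a decision tree, and we need tail bounds for sums over such trees.

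\begin{lemma}\label{lem:trees}
Consider finitely many deterministic decision trees on finitely many independent variables with finite ranges. Let $W_i$ be the random set of variables read by tree $i$, and let $f_i\in[0,1]$ be its output. Suppose that $s,B>0$ satisfy
\begin{equation}\label{eq:load}
\sum_i\Ex\big[\indct{l\in W_i}\e^{s|W_i|}\big]\le B\qquad\text{for every variable }l .
\end{equation}
Then, for $u>0$, each of the events
\[
\sum_if_i\ge\sum_i\Ex\big[f_i\e^{s|W_i|}\big]+u\qquad\text{and}\qquad\sum_if_i\le\sum_i\Ex\big[f_i\e^{-s|W_i|}\big]-u
\]
has probability at most $\exp(-su/(4B))$.
\end{lemma}

\begin{proof}
Discard all values of probability zero. Let $\mathcal G_\lambda$ be the set of sums $G=\sum_ig_i$, where $g_i\in[-\lambda,\lambda]$ is a function of the leaf reached by tree $i$. Let $Q_G$ be the probability measure with density $\e^G/\Ex\e^G$, and put
\[
\psi(\lambda)=\max_{G\in\mathcal G_\lambda}\ \max_l\ \sum_iQ_G(l\in W_i).
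\]
By compactness $\psi$ is continuous, and $\psi(0)\le B$.

Let $G\in\mathcal G_\lambda$, and let $E$ be an event that prescribes the values of a set $A$ of variables. Define
\[
G^\pm=\sum_i\big(g_i\indct{W_i\cap A=\emptyset}\pm\lambda\indct{W_i\cap A\ne\emptyset}\big)\in\mathcal G_\lambda .
\]
The run of a tree does not depend on the variables in $A$ until it first asks for one of them. So $G^\pm$ do not depend on these variables. Since $G^-\le G\le G^+$, both $\Ex[\e^G\mid E]$ and $\Ex\e^G$ lie between $\Ex\e^{G^-}$ and $\Ex\e^{G^+}$. Their ratio is $Q_G(E)/\Pr[E]$. Jensen's inequality now gives
\begin{equation}\label{eq:tilt}
\Big|\ln\frac{Q_G(E)}{\Pr[E]}\Big|\le\ln\frac{\Ex\e^{G^+}}{\Ex\e^{G^-}}\le\Ex_{Q_{G^+}}[G^+-G^-]\le2\lambda\psi(\lambda)|A| .
\end{equation}
Reaching a given leaf of tree $i$ is such an event, with $A=W_i$.

Put $\lambda_0=s/(4B)$. If $\lambda\le\lambda_0$ and $\psi(\lambda)\le2B$, the right side of \eqref{eq:tilt} is at most $s|A|$. Summing over leaves and using \eqref{eq:load} then gives $\psi(\lambda)\le B$. Thus $\psi$ takes no value in $(B,2B]$ on $[0,\lambda_0]$, and $\psi(\lambda_0)\le B$ by continuity.

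Apply \eqref{eq:tilt} to $G=\pm\lambda_0\sum_if_i$. Since $\ln\Ex\e^G\le\Ex_{Q_G}G$, again by Jensen's inequality, we obtain
\[
\ln\Ex\exp\Big(\pm\lambda_0\sum_if_i\Big)\le\pm\lambda_0\sum_i\Ex\big[f_i\e^{\pm s|W_i|}\big].
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Noisy parents}

Fix points $x,x_1,\dots,x_n$, and let the labels be independent with $\Pr[y_l=1]=\mu_l$. Fix $\gamma\in(0,1/2]$ and put $s=\alpha\gamma$. Call an index $l$ \emph{typical} if $|\mu_l-1/2-\gamma|\le s$. Call $i$ \emph{tame} if $y_i=0$ and the indices $i(0),\dots,i(\max\{J_i,2\})$ all exist and are typical. Nothing is assumed about the indices that are not typical.

\begin{lemma}\label{lem:vote}
There is a constant $C=C(d,c)$ such that, with probability at least $1-C\exp(-k\gamma^2/C)$, at most $(1-s)K/2$ of the $K$ copies nearest to $x$ have a tame parent.
\end{lemma}

\begin{proof}
We may assume $sk\ge6\Gamma$. Otherwise $k\gamma^2\le6\Gamma/\alpha$, and the claim is trivial for large $C$. We will choose a deterministic threshold that is preceded by few tame copies and by many copies with label $1$.

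\medskip\noindent\textbf{Step 1: thresholds.}
A copy \emph{precedes} $\theta=(R,\tau)\in[0,\infty)\times[0,1]$ if its distance from $x$ is less than $R$, or if it equals $R$ and the key is at most $\tau$. Let $w_i(\rho)$ be the probability that a copy of $i$ precedes $\theta$ when $\rho_i=\rho$. We claim that
\begin{equation}\label{eq:mono}
w_i(\rho')\ge\kappa\,w_i(\rho)\qquad\text{whenever }0\le\rho\le\rho'\le2R/(1-c).
\end{equation}
We may assume $\rho<\rho'$, so that $R>0$, and also $w_i(\rho)>0$. If $\rho\ge\rho'/2$, the inclusion of the two balls gives $w_i(\rho')\ge2^{-d}w_i(\rho)$. Otherwise $\|x_i-x\|\le R+c\rho'/2$. By \eqref{eq:lens}, the set $\B_{c\rho'}(x_i)\cap\B_R(x)$ then contains a ball of radius $\min\{c\rho'/4,R\}\ge c\rho'\zeta/2$, and so $w_i(\rho')\ge\kappa$. This proves \eqref{eq:mono}.

Let $I$ be the set of indices $i$ for which $i(0),i(1),i(2)$ are typical. For $i\in I$, let $\ell_i\ge2$ be maximal such that $i(0),\dots,i(\ell_i)$ are typical. For $1\le j\le\ell_i$, put
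\[
w_{ij}=w_i(d_{ij}),\qquad a_{ij}=\Pr[y_i=1,J_i=j],\qquad b_{ij}=\Pr[y_i=0,J_i=j].
\]
Typical indices have $\mu_l\ge(1+\gamma)/2$, so
\begin{equation}\label{eq:b}
b_{ij}\le(1-\mu_i)2^{-(j-1)}\le2^{-j}.
\end{equation}
Define
\[
H_i=\sum_{j=1}^{\ell_i}b_{ij}\,\e^{s(j+1)}w_{ij},\qquad H(\theta)=\sum_{i\in I}H_i .
\]
The function $R\mapsto H(R,1)$ is nondecreasing and right-continuous, varying $\tau$ fills its jumps linearly, and $H(0,0)=0$. So $H$ takes every value between $0$ and its maximum. If possible, choose $\theta$ with $H(\theta)=(1-3s)k/2$. Otherwise $H<(1-3s)k/2$ everywhere, and we choose $\theta$ so large that every possible copy precedes it.

\medskip\noindent\textbf{Step 2: few tame copies precede $\theta$.}
Each tree used below belongs to an index $i$. It reads at most one private coin and then the first $D_i$ labels in the list of $i$, where
\begin{equation}\label{eq:depth}
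\Pr[D_i\ge j]\le2\e^{-\kappa j/32}\qquad\text{for all }j.
\end{equation}
By Lemma~\ref{lem:count}, a label is among the first $j$ entries of at most $2\Gamma j$ lists. Since $s\le\kappa/64$, any family of such trees, with at most one for each index, satisfies \eqref{eq:load} with
\[
B=\sum_{j\ge0}4\Gamma(j+1)\e^{\kappa(1-j)/64}.
\]
This constant depends only on $d$ and $c$.

For $i\in I$, read $y_{i(0)},\dots,y_{i(\ell_i)}$ in order, stopping at the first $1$. Output $f_i=w_{ij}$ if $y_i=0$ and $J_i=j\le\ell_i$, and output $0$ otherwise. Then \eqref{eq:depth} holds and $\Ex[f_i\e^{s|W_i|}]=H_i$. By Lemma~\ref{lem:trees}, $\sum_if_i\le(1-2s)k/2$ except with probability $\e^{-s^2k/(8B)}$.

Given the labels, the number $N_0$ of copies that precede $\theta$ and have a tame parent is a sum of independent indicators with mean $m\sum_if_i$. By \eqref{eq:chernoff},
\begin{equation}\label{eq:N0}
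\Pr[N_0>(1-s)K/2]\le\e^{-s^2k/(8B)}+\e^{-s^2K/6}.
\end{equation}
If every possible copy precedes $\theta$, we are done. From now on, assume $H(\theta)=(1-3s)k/2$.

\medskip\noindent\textbf{Step 3: restricting to nearby parents.}
Let $I'=\{i\in I:\|x_i-x\|\le R/(1-c)\}$. If $i\in I\setminus I'$ and $w_{ij}>0$, then
\[
cd_{ij}\ge\|x_i-x\|-R>c\|x_i-x\|>0 .
\]
By Lemma~\ref{lem:count}, there are at most $\Gamma j$ such indices for each $j$. By \eqref{eq:b}, the set $I\setminus I'$ contributes at most $\Gamma\sum_jj2^{-j}\e^{s(j+1)}\le3\Gamma\le sk/2$ to $H(\theta)$. Therefore
\begin{equation}\label{eq:near}
\sum_{i\in I'}H_i\ge(1-4s)k/2 .
\end{equation}
Let $\mathcal E$ be the event that some index in $I'$ has label $0$. By \eqref{eq:b}, $H_i\le3(1-\mu_i)$. Hence $\sum_{i\in I'}(1-\mu_i)\ge k/7$, and $\mathcal E$ fails with probability at most $\e^{-k/7}$. On $\mathcal E$, every $i\in I'$ with $y_i=1$ has $\rho_i\le2R/(1-c)$. For these $i$, \eqref{eq:mono} gives
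\begin{equation}\label{eq:stay}
w_i(\rho_i)\ge\kappa\,w_{ij}\qquad\text{for all }1\le j\le\min\{J_i,\ell_i\}.
\end{equation}

\medskip\noindent\textbf{Step 4: comparing the two labels.}
For each $i\in I'$ we construct a tree that satisfies \eqref{eq:depth}, and whose output $f_i'\in[0,1]$ and read set $W_i'$ obey
\begin{equation}\label{eq:compare}
f_i'\le\indct{y_i=1}w_i(\rho_i)\ \text{ on }\mathcal E,\qquad\quad \Ex\big[f_i'\e^{-s|W_i'|}\big]\ge\e^{8s}H_i .
\end{equation}
We drop the subscript $i$ from $a_{ij}$, $b_{ij}$ and $w_{ij}$.

\smallskip\emph{Case 1: $1/2-\gamma\le\kappa/16$.}
Here typical indices have $1-\mu_l\le\kappa/10$. Let $j^*$ maximize $4^{-j}w_j$ over $1\le j\le\ell_i$, and let $w^*$ be the maximum. Toss a private coin that shows heads with probability $2^{-j^*}$. On heads, read $y_{i(0)},\dots,y_{i(j^*-1)}$ and output $\kappa w_{j^*}$ if all of them are $1$. In every other case output $0$. Then $\Pr[D_i\ge j]\le2^{-j}$, and the first part of \eqref{eq:compare} follows from \eqref{eq:stay}. The second part holds because
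\[
\Ex\big[f_i'\e^{-s|W_i'|}\big]\ge\kappa w_{j^*}\,(0.45)^{j^*}\e^{-s(j^*+1)}\ge\kappa w^*
\]
and
\[
\e^{8s}H_i\le w^*\sum_{j\ge1}\Big(\frac{4\kappa\,\e^{10s}}{10}\Big)^j\le w^*\sum_{j\ge1}(\kappa/2)^j\le\kappa w^* .
\]

\smallskip\emph{Case 2: $1/2-\gamma>\kappa/16$.}
Here typical indices have $1-\mu_l\ge\kappa/32$. Put $v_2=\max\{w_2,\kappa w_1\}$, and $v_j=w_j$ for $j\ne2$. Read $y_{i(0)},\dots,y_{i(\ell_i)}$ in order, stopping at the first $0$. Output $v_j$ if $y_i=1$ and $J_i=j\le\ell_i$, and output $0$ otherwise. Then \eqref{eq:depth} holds, and the first part of \eqref{eq:compare} again follows from \eqref{eq:stay}.

Put $\tilde a_j=a_j\e^{-s(j+1)}$ and $\tilde b_j=b_j\e^{s(j+9)}$. Since $v_j\ge w_j$, the second part follows once we show
\begin{equation}\label{eq:goal}
\sum_{j=1}^{\ell_i}(\tilde a_j-\tilde b_j)v_j\ge0 .
\end{equation}
The odds $o_j=\mu_{i(j)}/(1-\mu_{i(j)})$, for $0\le j\le\ell_i$, satisfy
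\[
o_j\ge\frac{1+\gamma}{1-\gamma}\ge\e^{2\gamma},\qquad
\frac{o_j}{o_0}=1+\frac{\mu_{i(j)}-\mu_i}{\mu_i(1-\mu_{i(j)})}\le1+\frac{128s}{\kappa}\le\e^\gamma .
\]
For $j\ge2$ we get $a_j/b_j=o_0\cdots o_{j-1}/o_j\ge\e^{\gamma(j-1)}$. Using $2j+10\le14(j-1)$ and $14s\le\gamma/2$, we obtain
\[
\tilde b_j/\tilde a_j\le\exp\big(s(2j+10)-\gamma(j-1)\big)\le\e^{-\gamma/2}\le1-\gamma/4 .
\]
So all terms of \eqref{eq:goal} with $j\ge2$ are nonnegative. Moreover, $\tilde a_2\ge\frac14\cdot\frac{\kappa}{32}\cdot\frac12$ and $v_2\ge\kappa w_1$. The term $j=2$ is therefore at least $\gamma\kappa^2w_1/1024=16s\,w_1$. For $j=1$ we have $a_1-b_1=\mu_i-\mu_{i(1)}\ge-2s$, whence
\[
\tilde a_1-\tilde b_1\ge-2s-(1-\e^{-2s})-(\e^{10s}-1)\ge-16s .
\]
This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 5: many copies with label $1$ precede $\theta$.}
By \eqref{eq:near} and \eqref{eq:compare},
\[
\sum_{i\in I'}\Ex\big[f_i'\e^{-s|W_i'|}\big]\ge(1+8s)(1-4s)k/2\ge(1+3s)k/2 .
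\]
By Lemma~\ref{lem:trees}, $\sum_{i\in I'}f_i'\ge(1+2s)k/2$ except with probability $\e^{-s^2k/(8B)}$. Let $N_1$ be the number of copies with label $1$ that precede $\theta$. Given the labels and the coins, $N_1$ is a sum of independent indicators, and on $\mathcal E$ its mean is at least $m\sum_{i\in I'}f_i'$. By \eqref{eq:chernoff},
\begin{equation}\label{eq:N1}
\Pr[N_1<(1+s)K/2]\le\e^{-s^2k/(8B)}+\e^{-k/7}+\e^{-s^2K/8}.
\end{equation}

The $K$ nearest copies and the copies preceding $\theta$ are initial segments of the same order, so one set contains the other. The number of copies with a tame parent among the $K$ nearest is thus at most $\max\{N_0,K-N_1\}$. Since $K\ge k$, the lemma follows from \eqref{eq:N0} and \eqref{eq:N1}.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proofs from Section~\ref{s:det}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The bound on $q$ is part of Lemma~\ref{lem:shield}(a). Almost surely, $y_i=\bh(x_i)$ for all $i$. Suppose that $\bh$ is constant on $\B_r(x)\cap\X$ and that some copy shields $x$ at scales $(r,t)$. This copy has label $\bh(x)$, and all parents of the other label are at distance at least $r$ from $x$. Lemma~\ref{lem:shield}(b) gives $h_n(x)=\bh(x)$. Hence $\bLo(h_n)\le\Phi_P(r)+U$, where $U$ is the $P_\X$-mass of the points that no copy shields.

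We compare $U$ with a simpler quantity. Mark each sample point independently with probability $p$. Let $G_i$ be the mass of the points at distance at least $t$ from all marked points among $x_1,\dots,x_i$. Let $\xi_1,\dots,\xi_j$ be independent draws from $P_\X$. By Lemma~\ref{lem:shield}(a), a sample point in $\bigcup_a\B_t(\xi_a)$ has, with probability at least $p$, a copy that shields some $\xi_a$. Shielding is independent across parents, so
\[
\Ex\,U^j\le\Ex\Big[\Big(1-p\,P_\X\Big(\bigcup_{a\le j}\B_t(\xi_a)\Big)\Big)^n\Big]=\Ex\,G_n^j\qquad\text{for all }j\ge1 .
\]
It follows that $\Ex\,\e^{npU/2}\le\Ex\,\e^{npG_n/2}$.

Call step $i$ \emph{new} if $x_i$ is marked and is at distance at least $t$ from all earlier marked points. Given the past, this has probability $pG_{i-1}$. The number $N$ of new steps is at most $M_P(t)$, and the $G_i$ are nonincreasing. Successive conditioning gives
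\[
1=\Ex\Big[2^{-N}\prod_{i=1}^n(1-pG_{i-1}/2)^{-1}\Big]\ge2^{-M_P(t)}\,\Ex\,\e^{npG_n/2}.
\]
By Markov's inequality, $\Pr[U>\epsilon]\le2^{M_P(t)}\e^{-np\epsilon/2}\le\delta$.

In the expansion every vector $u\in\B_1(0)$ is present. The ball of any $x_i\in\B_t(x)$ then contains a shielding point, and the argument applies with $p=1$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:lower}]
The grid of spacing $2r$ in $[0,1]^d$ has $V\ge\max\{3,(2r)^{-d}\}$ points. Every distribution on the grid with deterministic labels has $\Phi_P(r)=0$, when the Bayes classifier is extended by nearest neighbor labeling. The learner therefore PAC learns a class of VC dimension $V$. In the stated range of $\epsilon$ and $\delta$, this requires $\Omega((V+\ln(1/\delta))/\epsilon)$ examples \citep{BEHW89,EHKV89}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Sufficiency]
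Let $c<1$ and $k/n\to0$, and fix $\epsilon>0$. By Lusin's theorem there is a compact set $F$ with $P_\X(F)\ge1-\epsilon$ on which $\mu_P$ is continuous. Say that an index $l$ is \emph{correctly labeled} if $y_l=\bh(x_l)$. Call $i$ \emph{exceptional} if, for some $j\ge0$, we have $x_{i(j)}\notin F$ and at most two of $i(0),\dots,i(j-1)$ are correctly labeled. In particular, $i$ is exceptional if $x_i\notin F$.

Let $Z(x,y)$ be the number of copies among the $K$ nearest to $x$ that have label $1-y$ and an exceptional parent. We first show that, for an independent test example $(X,Y)\sim P$,
\begin{equation}\label{eq:exceptional}
\Ex\,Z(X,\bh(X))\le C_1\epsilon K,\qquad C_1=C_1(d,c).
\end{equation}
Take a sample of size $n+1$, and let $\mathcal D$ be the set of indices that are exceptional after the deletion of some other index. Any of the $n+1$ points can serve as the test example. Averaging over this choice and applying Lemma~\ref{lem:stone} gives
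\[
\Ex\,Z(X,Y)\le\frac1{n+1}\,\Ex\sum_{j\in\mathcal D}\ \sum_{i:\,y_i\ne y_j}V_{ij}\le\frac{C_0K}{n+1}\,\Ex|\mathcal D| .
\]
If $i\in\mathcal D$, then the list of $i$ in the full sample has a position $j$ with $x_{i(j)}\notin F$ that is preceded by at most three correctly labeled indices. Given the locations, the indices are correctly labeled independently, each with probability at least $1/2$. For a given pair $(i,j)$, the condition on the labels thus has probability at most $\Pr[\Bin(j,1/2)\le3]\le(j+1)^32^{-j}$. By Lemma~\ref{lem:count}, each point outside $F$ occupies position $j$ in at most $2\Gamma(j+1)$ lists. Hence
\[
\Ex|\mathcal D|\le(n+1)\,\epsilon\sum_{j\ge0}2\Gamma(j+1)^42^{-j}.
\]
Given $X$ and all the training data, $Y=\bh(X)$ with probability at least $1/2$. So $\Ex\,Z(X,\bh(X))\le2\,\Ex\,Z(X,Y)$, and \eqref{eq:exceptional} follows.

Now fix $\gamma_0\in(0,1/2]$. By uniform continuity, choose $r>0$ such that $|\mu_P(x)-\mu_P(x')|\le\alpha\gamma_0$ whenever $x,x'\in F$ and $\|x-x'\|<3r$. For $P_\X$-almost every $x$, the pair $(x,\bh(x))$ lies in the support of $P$. Fix such an $x\in F$ with $\gamma=|\mu_P(x)-1/2|\ge\gamma_0$. By the symmetry of the labels, assume $\bh(x)=1$. Since $k/n\to0$, Lemma~\ref{lem:local} shows that $\Sh(x,1,r)$ holds with probability tending to $1$. On this event, let $i$ be the parent of a copy with label $0$ among the $K$ nearest to $x$.

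In part (a), $\mu_P=1$ on $F\cap\B_r(x)$. Since $x_i\in\B_r(x)$ and $y_i=0$, almost surely $x_i\notin F$. So $i$ is exceptional, and an error at $x$ forces $Z(x,1)\ge K/2$.

In part (b), $k\ge2$ for large $n$. We claim that $i$ is tame or exceptional, where tameness refers to $\gamma$ and $\mu_l=\mu_P(x_l)$. If $i$ is not tame, let $i(j)$ be the first index in its list that is not typical. Then $j\le\max\{J_i,2\}$, so $x_{i(j)}\in\B_{3r}(x)$ by Lemma~\ref{lem:local}. The choice of $r$ forces $x_{i(j)}\notin F$. If $j\le2$, this already makes $i$ exceptional. Otherwise $j\le J_i$, so the indices $i(0),\dots,i(j-1)$ are typical and have label $0$. None of them is correctly labeled, and again $i$ is exceptional. Now apply Lemma~\ref{lem:vote} conditionally on the locations. Since $k\to\infty$, outside an event of vanishing probability an error at $x$ forces $Z(x,1)\ge\alpha\gamma K/2$.

In both parts, dominated convergence, Markov's inequality and \eqref{eq:exceptional} give
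\[
\limsup_{n\to\infty}\ \Pr\big[h_n(X)\ne\bh(X),\ |\mu_P(X)-\tfrac12|\ge\gamma_0\big]\le\epsilon+\frac{2C_1\epsilon}{\alpha\gamma_0}.
\]
The left side does not depend on $\epsilon$, so it is $0$. Hence $\limsup_n\Ex\,\bLo(h_n)-\BLo\le2\gamma_0$, and $\gamma_0$ was arbitrary.
\end{proof}

\begin{proof}[Necessity]
For the first two conditions, let $P$ put mass $\pi$ on the origin with label $0$, and mass $1-\pi$ on a unit vector $v$ with label $1$. Let $n_0$ and $n_1$ be the numbers of sample points at the two atoms.

\emph{Suppose $c\ge1$.} Take $\pi=2^{-d-3}$. With probability tending to $1$ we have $1\le n_0\le2^{-d-2}n_1$. Condition on such a sample, so that all $\rho_i$ equal $1$. A copy with label $0$ has norm $R=c\xi^{1/d}$, with $\xi$ uniform in $[0,1]$. By \eqref{eq:lens}, $\B_R(0)\cap\B_c(v)$ contains a ball of radius $R/2$. Given $\xi$, each copy with label $1$ is therefore closer to the origin with probability at least $2^{-d}\xi$. So the given copy is among the $K$ nearest with probability at most
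\[
\int_0^1\Pr[\Bin(n_1m,2^{-d}\xi)<K]\,d\xi\le2^d\int_0^1\Pr[\Bin(n_1m,u)<K]\,du\le\frac{2^dK}{n_1m+1}.
\]
The expected number of votes for $0$ at the origin is thus at most $2^dKn_0/n_1\le K/4$. By Markov's inequality, the origin is misclassified with probability at least $1/2$. Hence $\liminf_n\Ex\,\bLo(h_n)\ge\pi/2$ for all sequences $m$ and $K$, whereas $\BLo=0$.

\emph{Suppose $k\ge\epsilon n$ along a subsequence, for some $\epsilon\in(0,1]$.} Take $\pi=\epsilon/3$. Along the subsequence, with probability tending to $1$, there are only $n_0m<K/2$ copies with label $0$. The origin is then misclassified.

\emph{Suppose $c<1$ and $k\le k_0$ along a subsequence.} Let $P_\X$ be uniform on $[0,1]^d$, and let $\mu_P\equiv2/3$. Choose $r=r_n$ so that $\B_r(0)$ has volume $1/n$, and put $N=\lceil2k_0\zeta^{-d}\rceil$. For $x\in[1/4,3/4]^d$, consider the event that $\B_r(x)$ contains exactly $N$ sample points, all in $\B_{t_r}(x)$ and all labeled $0$. For large $n$ its probability is
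\[
\binom nN\Big(\frac{(t_r/r)^d}{3n}\Big)^N\Big(1-\frac1n\Big)^{n-N},
\]
which has a positive limit that does not depend on $x$. Given such a sample, the expected number of shielding copies is at least $Nm\zeta^d\ge2K$. By \eqref{eq:chernoff}, $\Sh(x,0,r)$ then holds with probability at least $1-\e^{-1/4}$. In that case $h_n(x)=0$ by Lemma~\ref{lem:local}. The expected excess loss therefore stays bounded away from $0$ along the subsequence.
\end{proof}

\subsection{Remaining proofs from Section~\ref{s:general}}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
By symmetry assume $\mu_P(x)=1/2+\gamma$. By enlarging $C$, assume $k\ge2$ and $C\ge4\zeta^{-d}$. Since $\mu_P\ge1/2$ almost everywhere on $\B_{3r}(x)$, we have
\[
n\zeta^dP(\B_{t_r}(x)\times\{1\})\ge\tfrac12n\zeta^dP_\X(\B_{\zeta r}(x))\ge2k .
\]
By Lemma~\ref{lem:local}, $\Sh(x,1,r)$ fails with probability at most $\e^{-k/4}$. Almost surely, all sample points in $\B_{3r}(x)$ are typical. On $\Sh(x,1,r)$, the same lemma then shows that every copy with label $0$ among the $K$ nearest has a tame parent. By Lemma~\ref{lem:vote}, applied conditionally on the locations, these copies form a strict minority except with probability $C\exp(-k\gamma^2/C)$. Adding the two failure probabilities and enlarging $C$ proves the theorem.
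\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The points with $|\mu_P-1/2|\le\gamma_n$ contribute $O(\gamma_n^{1+\nu})$ to the excess loss. Divide the other points into shells $A_g=\{g<|\mu_P-1/2|\le2g\}$, where $g=2^l\gamma_n\le1/2$ and $l\ge0$. On $A_g$, the first hypothesis of Theorem~\ref{thm:point} holds with $3r=(\alpha g/L)^{1/\beta}$. Let $E_g\subseteq A_g$ be the set on which the second hypothesis fails. The sets $A_g\setminus E_g$ together contribute at most
\[
\sum_{l\ge0}4\cdot2^l\gamma_n\cdot L(2^{l+1}\gamma_n)^\nu\cdot C\e^{-4^l/C}=O(\gamma_n^{1+\nu}).
\]
In case (a), $k/n\le2\gamma_n^{d/\beta}$. So $E_g$ is null once $g$ exceeds a constant multiple of $\gamma_n$, and the shells below this level contribute $O(\gamma_n^{1+\nu})$.

In case (b), cover $[0,1]^d$ by $O(g^{-d/\beta})$ cubes of diameter less than $\zeta r$. A cube that meets $E_g$ has mass less than $Ck/n$. Since $d>\beta$, the sets $E_g$ contribute
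\[
O\Big(\frac kn\sum_gg^{1-d/\beta}\Big)=O\big(\gamma_n^{-1-d/\beta}/n\big)=O(\gamma_n^{1+\nu}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:conj}]
Modify a universally consistent learner so that it predicts $1$ at the origin whenever the origin is not a training point. The new learner is still universally consistent, because the origin either has mass zero or occurs in the sample with probability tending to $1$. Now take the two-point distribution from the proof of Theorem~\ref{thm:main}, with $\pi=1/2$. Almost surely no copy equals the origin. The learner trained on the augmentation therefore has loss at least $1/2$, whereas $\BLo=0$.
\end{proof}

\section{Concluding Remarks}

For nearest neighbor rules, adaptive robust augmentation preserves universal consistency exactly when $c<1$, and in this range it preserves the standard minimax rates. Our results concern the binary loss and do not quantify how much robustness the augmentation adds. The constants in Theorem~\ref{thm:point} deteriorate exponentially in $d$, and we do not know whether this is necessary. In view of Observation~\ref{obs:conj}, it also remains to identify the other natural learners for which the conjecture of Chowdhury and Urner holds.

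\end{document}
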